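\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\begin{center}
{\Large Null Distributions of Weighted Rank Correlation Measures\\[3pt]
Are Hard to Compute and Easy to Approximate}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask whether the exact null distribution of a weighted rank
correlation measure for $n$ objects can be computed in polynomial
time. We show that the problem is \#P-hard, even when at most
$n^{\varepsilon}$ of the weights equal $2$ and the others equal $1$.
It is also \#P-hard for each fixed measure with power weights,
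including Spearman's rho and Blest's index, when one ranking has no
ties and the other has at most $n^{\varepsilon}$ tied pairs. In the
other direction, we prove that for all weights and all patterns of
ties the Chernoff bound is within a factor $8n^6$ of the true tail
probability. This yields a fully polynomial randomized approximation
scheme for every $P$-value, however small. The scheme also applies to
the permutation test for Pearson's correlation.
\end{abstract}

\section{Introduction}
Suppose that two referees order the same $n$ proposals, and that their
agreement about the best proposals matters most. A \emph{weighted rank
correlation} (WRC) measure summarizes such agreement. To judge whether
it could be due to chance, one needs the distribution of the measure
under independence. That distribution changes with the weights, and it
changes again if a referee cannot separate two proposals. It therefore
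has to be computed for the case at hand.

Blest \cite{Blest} and Pinto da Costa and Soares \cite{Pinto} modified
Spearman's rho so as to favour the leading ranks. Sanatgar, Dolati and
Amini \cite{SDA} introduced a class of measures with arbitrary
positive weights, and singled out four families indexed by a power
$p$. They tabulated exact quantiles for $n\le10$ by running through
all $n!$ rankings. Rockel \cite{Rockel1,Rockel2} has since determined
exact regions for population versions of Blest's index. We ask whether
tables like those of \cite{SDA} can be produced in polynomial time.

There are reasons to expect so. For fixed $p$ the statistics take only
polynomially many values, so the usual source of difficulty in
permutation tests, a knapsack problem with large numbers, is absent.
Pagano and Tritchler \cite{Pagano} gave polynomial algorithms for one-
and two-sample linear statistics with small integer scores. Kendall's
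tau with ties in one ranking has a Gaussian multinomial coefficient as
its generating function \cite[Section 1.7]{Stanley}, and is easy as
well. For Spearman's rho with or without ties, van de Wiel and Di
Bucchianico \cite{Wiel} computed the generating function as a
permanent, in exponential time. Valiant \cite{Valiant} proved that
general permanents are \#P-hard. Curticapean, Limaye and Srinivasan
\cite{CLS} proved algebraic hardness for certain monomial symmetric
polynomials, which are permanents of matrices of powers. This is the
closest hardness result that we know, but there the exponents are
chosen for the purpose and the variables are free. A tied pair only
moves two ranks by one half. We show that a few such moves already
make the problem \#P-hard.

This leads to the question of approximation. Plain simulation fails
for small $P$-values, which are estimated in practice by multilevel
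splitting (Golikov et al.\ \cite{Golikov}) or by fitting the tail
(Peschel et al.\ \cite{Peschel}). Morris and Sinclair \cite{Morris}
gave a polynomial approximation scheme for the number of
\emph{subsets} satisfying a linear inequality, and Jerrum, Sinclair
and Vigoda \cite{JSV} gave one for the permanent. Here one must count
\emph{permutations} satisfying a linear inequality, and we know of no
earlier guarantee even for Spearman's rho. We obtain one for every WRC
measure, by showing that the Chernoff bound is sharp up to a
polynomial factor.

Section 2 recalls the measures and states the computational problem.
Section 3 studies their generating functions at roots of unity, and
Section 4 deduces the hardness result (Theorem \ref{thm:hard}).
Section 5, which does not depend on Sections 3 and 4, contains the
converse to the Chernoff bound and the approximation scheme (Theorems
\ref{thm:chernoff} and \ref{thm:fpras}). Section 6 records what
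remains open.

\section{The WRC Measures and Their Null Distributions}
Let $R_1,\dots,R_n$ and $S_1,\dots,S_n$ be two rankings. When $R_i=i$,
the general measure of \cite{SDA} with positive weights
$w_1,\dots,w_{n-1}$ is
\begin{equation}\label{general}
\nu_n=1-\frac{2\sum_k w_k\eta_k}{\max\sum_k w_k\eta_k},
\qquad \eta_k=\sum_{i=1}^k(S_i-i),
\end{equation}
where the maximum is over all rankings $S$. With
$\kappa_{n,p}=\sum_{i=1}^n i^p$, the weights $(n+1-k)^p-(n-k)^p$ and
$k^p-(k-1)^p$ give
\begin{align*}
\nu^{(l)}_{n,p}&=\frac{(n+1)\kappa_{n,p}-2\sum_i S_i(n+1-R_i)^p}
{2\kappa_{n,p+1}-(n+1)\kappa_{n,p}},\\
\nu^{(u)}_{n,p}&=\frac{2\sum_i S_i(R_i-1)^p-(n+1)\kappa_{n-1,p}}
{2\kappa_{n-1,p+1}-(n-1)\kappa_{n-1,p}}.
\end{align*}
Averaging over the exchange of $R$ and $S$ gives the symmetrized
measures $\nu^{(s.l)}_{n,p}$ and $\nu^{(s.u)}_{n,p}$. All four are
Spearman's rho when $p=1$, and $\nu^{(l)}_{n,2}$ is Blest's index. As
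usual, tied objects receive the average of the ranks that they occupy,
and the null distribution is conditional on the pattern of ties.

Under the null hypothesis each of these measures is an increasing
affine function, with known coefficients, of
\begin{equation}\label{T}
T(\pi)=\sum_{i=1}^n f(x_i,y_{\pi(i)}),
\end{equation}
where $\pi$ is a uniform random permutation. The kernel $f$ and the
scores are listed in Table \ref{tab}. The first line follows from
$\sum_kw_k\eta_k=-\sum_i(S_i-i)(w_1+\dots+w_{i-1})$, and the others
are immediate. The factor $2$ makes the scores integers in the
presence of ties. The tie-corrected form of Spearman's rho is also an
increasing affine function of $T$, so it defines the same test.

\begin{table}[ht]
\caption{\small Kernels and scores of the WRC measures.}\label{tab}
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}
\hline
Measure & $f(x,y)$ & $x_i$ & $y_i$\\
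\hline
$\nu_n$ & $xy$ & $S_i$ & $\text{constant}+w_1+\dots+w_{i-1}$\\
$\nu^{(l)}_{n,p}$ & $x^py$ & $2(n+1-R_i)$ & $2(n+1-S_i)$\\
$\nu^{(u)}_{n,p}$ & $x^py$ & $2(R_i-1)$ & $2(S_i-1)$\\
$\nu^{(s.l)}_{n,p}$ & $x^py+xy^p$ & $2(n+1-R_i)$ & $2(n+1-S_i)$\\
$\nu^{(s.u)}_{n,p}$ & $x^py+xy^p$ & $2(R_i-1)$ & $2(S_i-1)$\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{example}
Let $n=4$ and let $R$ have no ties. If $S$ has no ties either,
Spearman's rho takes eleven values. If the ranks in $S$ are
$1,2.5,2.5,4$, it takes six. If they are $1.5,1.5,3,4$, it takes
twelve, all equally likely.
\end{example}

The \emph{tail problem} is to compute $P(T\ge t)$ exactly, given the
$2n$ scores and a threshold $t$. Hardness is understood with respect
to polynomial-time Turing reductions. A polynomial algorithm for a
\#P-hard problem would imply $\mathrm{P}=\mathrm{NP}$. We use
Valiant's theorem \cite{Valiant} that counting the perfect matchings
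of a bipartite graph is \#P-hard.

\section{The Null Distribution at Roots of Unity}
In this section and the next, $f$ is fixed and is either $x^py$ with
$p\ge1$ or $x^py+xy^p$ with $p\ge2$. We first encode a graph in scores
that look nothing like ranks. We then show that their contribution can
be recovered, modulo a prime $\ell$, after $\ell$ copies of a suitable
background have been added. In Section 4 the enlarged scores will be
matched with actual ranks.

Let $q>p+1$ be a prime, $N=q^4$, $\Z_N=\Z/N\Z$ and
$\omega=\exp(2\pi\mathrm{i}/N)$. A \emph{profile of order} $r\ge1$ is
a vector $m=(m_y)_{y\in\Z_N}$ of non-negative integers such that
\[
\sum_y m_y=Nr,\qquad \sum_y y\,m_y\equiv0\pmod N .
\]
We write $\delta_y$ for the unit vectors. Since $N$ is odd, the
all-ones vector $\one$ is a profile. With indeterminates $z_x$,
$x\in\Z_N$, put $L_y=\sum_x\omega^{f(x,y)}z_x$, and define
\[
\phi(m)=\text{the coefficient of }\prod_x z_x^{\,r}
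\text{ in }\prod_y L_y^{m_y}.
\]
Then $\phi(m)\in\Z[\omega]$ and $|\phi(m)|\le N^{Nr}$. We say that a
system of integer scores \emph{has profile} $m$ if $n=Nr$, every
residue modulo $N$ occurs $r$ times among the $x_i$, and each residue
$y$ occurs $m_y$ times among the $y_i$. In that case
\begin{equation}\label{fourier}
\sum_\pi\omega^{T(\pi)}=(r!)^N\phi(m).
\end{equation}
Indeed, $\phi(m)$ is a sum over the ways of assigning a residue $x$ to
each $y_i$, with every residue used $r$ times, and each assignment
comes from $(r!)^N$ permutations.

For any $K\times n$ matrix $M$, M\"obius inversion on the lattice of
set partitions \cite[Chapter 3]{Stanley} gives
\begin{equation}\label{mobius}
\sum_{\sigma\ \mathrm{injective}}\ \prod_{j=1}^K M_{j,\sigma(j)}
=\sum_{\cP}\mu(\cP)\prod_{B\in\cP}\ \sum_{i=1}^n\prod_{j\in B}M_{j,i}.
\end{equation}
Here $\cP$ runs over the partitions of $\{1,\dots,K\}$, and
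$\mu(\cP)=\prod_{B\in\cP}(-1)^{|B|-1}(|B|-1)!$. This is the expansion
of a monomial symmetric function in power sums, which is also used in
\cite{CLS,Thomas}. Suppose that $m$ counts $K$ listed residues
$y_1,\dots,y_K$ and $Nr-K$ further zeros. Since $f(x,0)=0$, equations
\eqref{fourier} and \eqref{mobius} give
\begin{equation}\label{expand}
\frac{(r!)^N\phi(m)}{(Nr-K)!}
=\sum_{\cP}\mu(\cP)\,r^{|\cP|}\prod_{B\in\cP}G_B,
\qquad G_B=\sum_{x\in\Z_N}\omega^{\sum_{j\in B}f(x,y_j)}.
\end{equation}

\begin{lemma}\label{lem:encode}
Given a bipartite graph $H$, one can construct in polynomial time a
list of triples $(q,r,g)$, where $q>p+1$ is a prime, $q$ and $r$ are
polynomially bounded, and $g$ is a profile of order $r$ modulo $q^4$,
with the following property. The numbers $\phi(g)$ are rational
integers, and the number of perfect matchings of $H$ can be computed
from them in polynomial time.
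\end{lemma}

\begin{proof}
We may assume that $H$ has no isolated vertices and that each side is
numbered $1,\dots,v$. Let $k$ be the number of edges. We define $3k$
integer items, using marked and unmarked copies as in Garey and
Johnson's treatment of 4-Partition \cite{GJ}.
\begin{itemize}
\item A left vertex $i$ gives $\deg i$ items $10(3i+\beta)+1$. One is
marked and has $\beta=1$; the others have $\beta=0$.
\item A right vertex $j$ gives $\deg j$ items $10(3vj-\beta')+3$. One
is marked and has $\beta'=1$; the others have $\beta'=0$.
\item An edge $ij$ gives one item $-10(3i+3vj)-4$.
\end{itemize}
Call the items $a_1,\dots,a_{3k}$. Their sum is zero. Reduction modulo
$10$ shows that no set of one or two items has sum zero, and that a
triple with sum zero contains one item of each kind. Items from $i$,
$j$ and the edge $i'j'$ have sum zero exactly when
$3(i-i')+3v(j-j')+\beta-\beta'=0$, that is, when $\beta=\beta'$,
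$i=i'$ and $j=j'$. In a partition into zero-sum triples, the edges
that receive marked items therefore form a perfect matching. Each
perfect matching arises from $D=\prod_u(\deg u-1)!$ such partitions,
the product being over all vertices.

For a prime $q>\max(p+1,\sum_j|a_j|)$ and $r\ge1$, let $g$ count the
residues $y_j=q^2a_j$ and $Nr-3k$ zeros. This is a profile. For both
kernels, $f(x,y_j)\equiv q^2a_jx^p\pmod N$. Hence, with
$a=\sum_{j\in B}a_j$,
\[
G_B=\sum_{x=0}^{q^4-1}\exp(2\pi\mathrm{i}\,ax^p/q^2).
\]
If $a=0$, this is $q^4$. Otherwise $q\nmid a$, and $G_B=0$ when $p=1$.
When $p\ge2$, write $x=x_0+qx_1$ with $0\le x_0<q$ and $0\le x_1<q^3$.
Then $x^p\equiv x_0^p+pqx_0^{p-1}x_1\pmod{q^2}$, so the sum over $x_1$
vanishes unless $x_0=0$, and $G_B=q^3$.

The right side of \eqref{expand} is therefore
\[
\sum_{\cP}\mu(\cP)\,r^{|\cP|}\,q^{3|\cP|+z(\cP)},
\]
where $z(\cP)$ is the number of zero-sum blocks, and where for $p=1$
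the sum is restricted to $z(\cP)=|\cP|$. Thus $\phi(g)$ is a rational
element of $\Z[\omega]$, and so an integer. The displayed sum is a
polynomial in $(r,q)$, of degrees at most $3k$ and $12k$, whose
coefficients depend only on $H$ and $p$. We recover it by
interpolation from $r=1,\dots,3k+1$ and the first $12k+1$ admissible
primes. The coefficient of $r^kq^{4k}$ comes from the partitions into
$k$ zero-sum blocks. All these blocks are triples, so the coefficient
is $2^kD$ times the number of perfect matchings.
\end{proof}

The next congruence is of the Lucas type that is familiar for constant
terms of powers of Laurent polynomials; see \cite{Samol}. For a prime
$\ell\ne q$, let $\tau_\ell$ be the automorphism of $\Z[\omega]$ that
sends $\omega$ to $\omega^\ell$.

\begin{lemma}\label{lem:lucas}
Let $b$ and $g$ be profiles, let $r$ be the order of $g$, and let
$\ell>\max(q,r)$ be a prime. Then
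\[
\phi(\ell b+g)\equiv\tau_\ell(\phi(b))\,\phi(g)
\pmod{\ell\,\Z[\omega]}.
\]
\end{lemma}

\begin{proof}
Let $s$ be the order of $b$. Modulo $\ell$,
\[
\prod_yL_y^{\ell b_y+g_y}\equiv
\prod_y\Bigl(\sum_x\omega^{\ell f(x,y)}z_x^{\ell}\Bigr)^{b_y}
\cdot\prod_yL_y^{g_y}.
\]
We need the coefficient of $\prod_xz_x^{\ell s+r}$. A monomial of the
second factor can contribute only if all its exponents are congruent
to $r$ modulo $\ell$. Since $r<\ell$, each exponent is then at least
$r$. The exponents sum to $Nr$, so all of them equal $r$. The first
factor must supply $\prod_xz_x^{\ell s}$, whose coefficient is
$\tau_\ell(\phi(b))$.
\end{proof}

To use the congruence we need a background $b$ with $\phi(b)\ne0$.
Part (i) below is a case of Thomas's theorem \cite{Thomas} on
circulant determinants of prime power order. We include a short form
of his valuation argument.

\begin{lemma}\label{lem:nonzero}
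{\rm(i)} If $f=x^py$, then $\phi(\one)\ne0$.

{\rm(ii)} If $f=x^py+xy^p$, then $\phi(N\one+Nd\,\delta_0)\ne0$ for
some $d\in\{0,1,\dots,N^2\}$.
\end{lemma}

\begin{proof}
(i) Apply \eqref{mobius} to the matrix $(\omega^{x^py})$, with rows
indexed by $x$. This gives $\phi(\one)=\sum\mu(\cP)N^{|\cP|}$, summed
over the partitions of $\Z_N$ in which every block satisfies
$\sum_{x\in B}x^p=0$. The one-block partition is among them. Indeed,
since $q-1>p$, there is a unit $c$ for which $c^p-1$ is a unit, and
the substitution $x\mapsto cx$ shows that $(c^p-1)\sum_xx^p=0$. By
Legendre's formula, the exponent of $q$ in $\mu(\cP)N^{|\cP|}$ is
\[
\sum_{B\in\cP}\sum_{s=1}^4
\left(1+\Bigl\lfloor\frac{|B|-1}{q^s}\Bigr\rfloor\right)
=\sum_{s=1}^4\sum_{B\in\cP}\Bigl\lceil\frac{|B|}{q^s}\Bigr\rceil .
\]
For each $s$ the last inner sum is at least $N/q^s$, with equality for
the one-block partition, and for $s=4$ it equals $|\cP|$. So the
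one-block term has a strictly smaller exponent than every other term,
and the total is not zero.

(ii) In \eqref{expand}, list every residue $N$ times, so that $K=N^2$
and $r=N+d$. The right side is a polynomial in $r$ of degree at most
$N^2$. For the block $B$ consisting of the whole list,
$\sum_{j\in B}f(x,y_j)\equiv0\pmod N$, so $G_B=N$. The coefficient of
$r$ is thus $\pm(N^2-1)!\,N\ne0$, and the polynomial cannot vanish at
$N^2+1$ points.
\end{proof}

\section{Hardness of the Exact Quantiles}
We now show that the profiles $\ell b+g$ occur for actual rankings.
The point is that a tied pair changes the profile by a second
difference, and second differences generate all the changes that we
need. In this section $R$ has no ties.

\begin{lemma}\label{lem:realize}
Let $g$ be a profile of order $r$, let $U=12N^3r$, and let
$\ell\ge2U$ and $d\ge0$ be integers. Each of the following can be
constructed in time polynomial in $N$, $\ell$ and $d$.
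\begin{enumerate}
\item[\rm(a)] A ranking $S$ with at most $U$ tied pairs and no other
ties, whose scores have profile $\ell\one+g$.
\item[\rm(b)] For $b=N\one+Nd\,\delta_0$, a ranking $S$ with at most
one tied group and profile $b$, and a ranking $S$ with at most $U$
tied pairs, at most one other tied group, and profile $\ell b+g$.
\item[\rm(c)] Weights in $\{1,2\}$, at most $U$ of them equal to $2$,
for which the scores of $\nu_n$ without ties have profile
$\ell\one+g$.
\end{enumerate}
In {\rm(a)} and {\rm(b)} the scores may be those of any of the last
four lines of Table \ref{tab}.
\end{lemma}

\begin{proof}
Put $h=g-r\one$ and $h(z)=\sum_{y=0}^{N-1}h_yz^y$. Then $h(1)=0$, and
$h'(1)=cN$ for an integer $c$. So $h(z)-c(z^N-1)$ has a double zero at
$1$, and
\[
h(z)-c(z^N-1)=-(z-1)^2\sum_{y=1}^{N-1}u_yz^{y-1}
\]
with integers $u_y$. Setting $u_0=0$ and reading exponents modulo $N$,
we get
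\begin{equation}\label{laplace}
h=\sum_{y\in\Z_N}u_y\,(2\delta_y-\delta_{y-1}-\delta_{y+1}).
\end{equation}
We have $\sum_y|h_y|\le2Nr$ and $|c|\le2Nr$. The $u_y$ are, up to
sign, twice iterated partial sums of the coefficients of
$h(z)-c(z^N-1)$, so $|u_y|\le6N^2r$. Adding the same constant to all
$u_y$ does not affect \eqref{laplace}. We may therefore assume that
$u_y\ge0$ and $\sum_yu_y\le U$.

(a) Take $n=N(\ell+r)$. Without ties, both sets of scores consist of
$n$ consecutive even numbers. Since $N$ is odd, the profile is
$(\ell+r)\one$. Tying two neighbours with scores $y-1$ and $y+1$ gives
both the score $y$, and adds $2\delta_y-\delta_{y-1}-\delta_{y+1}$ to
the profile. Any run of $2N$ consecutive objects contains such a pair
for each residue $y$, and there are at least $U$ disjoint runs. Make
$u_y$ ties of residue $y$, all in different runs. By \eqref{laplace}
the profile becomes $(\ell+r)\one+h=\ell\one+g$.

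(b) For $j\ge1$, consider tying $Nj$ consecutive objects into one
group. Moving the group by one place changes its common score by $2$.
We can thus start it at one of the first $N$ places so that this score
is divisible by $N$. The effect on the profile is to replace $j\one$
by $Nj\,\delta_0$. For $j=0$ we make no group. Taking $n=N(N+d)$ and
$j=d$ gives the profile $b$. Taking $n=N(\ell N+\ell d+r)$ and
$j=\ell d$ gives $\ell b+r\one$, and leaves at least $2NU$ consecutive
objects untied. Among these we make the pairs of (a).

(c) Put $M=Nr$, so that $M\ge g_y$ for all $y$. Divide the integers
$1,\dots,N(\ell+M)$ into runs of length $N$. Delete $M-g_y$ integers
of each residue $y$, using only every second run and deleting at most
one integer from a run. This is possible because there are at most
$N^2r\le U$ deletions. The remaining integers $y_1<\dots<y_n$ have
residue counts $\ell\one+g$. Take $w_i=y_{i+1}-y_i$, and take $y_1$ as
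the constant in Table \ref{tab}.
\end{proof}

\begin{theorem}\label{thm:hard}
Fix $p\ge1$ and $0<\varepsilon\le1$, and let $R$ have no ties. The
tail problem is \#P-hard in each of the following cases.
\begin{enumerate}
\item[\rm(a)] For $\nu^{(l)}_{n,p}$, and for $\nu^{(u)}_{n,p}$, when
$S$ has at most $n^\varepsilon$ tied pairs and no other ties. This
includes Spearman's rho and Blest's index.
\item[\rm(b)] For $\nu^{(s.l)}_{n,p}$, and for $\nu^{(s.u)}_{n,p}$,
when $S$ has at most $n^\varepsilon$ tied pairs and at most one other
tied group.
\item[\rm(c)] For the general measure \eqref{general}, when there are
no ties, at most $n^\varepsilon$ weights equal $2$, and the other
weights equal $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $p=1$, case (b) follows from case (a), so in (b) we assume
$p\ge2$. In (c) the kernel is $xy$, and we apply Section 3 with $p=1$.

Suppose that we have an oracle for the tail problem in the case under
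consideration. Since $T$ is an integer of polynomial size in $n$,
polynomially many calls give its whole distribution. By
\eqref{fourier} we can then compute $\phi(m)$ for the profile $m$ of
any permitted instance. We represent elements of $\Z[\omega]$ by their
coordinates in the integral basis $1,\omega,\dots,\omega^{q^4-q^3-1}$.

Let $H$ be a bipartite graph and let $(q,r,g)$ be one of the triples
of Lemma \ref{lem:encode}. It suffices to compute the integer
$\phi(g)$. In cases (a) and (c) put $b=\one$, the profile of the
instance with $n=N$, no ties and, in (c), all weights equal to $1$. In
case (b) use the oracle on $N\one+Nd\,\delta_0$ for $0\le d\le N^2$,
and let $b$ be one of these profiles with $\phi(b)\neq0$. By Lemmas
\ref{lem:nonzero} and \ref{lem:realize}, in every case we now know a
non-zero element $\phi(b)$. Its coordinates have polynomially many
digits, so only polynomially many primes divide all of them.

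Let $\ell\ge(2U)^{1/\varepsilon}$ be any other prime, where
$U=12N^3r$. Lemma \ref{lem:realize} gives an instance with profile
$\ell b+g$. It is permitted, because $n\ge\ell$ and hence
$U\le n^\varepsilon$. So the oracle yields $\phi(\ell b+g)$. Since
$\phi(b)\notin\ell\,\Z[\omega]$, some coordinate of
$\tau_\ell(\phi(b))$ is non-zero modulo $\ell$. Comparing this
coordinate on the two sides of Lemma \ref{lem:lucas} determines
$\phi(g)$ modulo $\ell$.

Finally, $|\phi(g)|\le N^{Nr}$, so the Chinese remainder theorem
recovers $\phi(g)$ from polynomially many primes $\ell$. By
Chebyshev's bounds they can be taken of polynomial size. All instances
given to the oracle then have polynomial size.
\end{proof}

\begin{corollary}
In each case of Theorem \ref{thm:hard}, it is \#P-hard to compute the
$\alpha$-quantile of the null distribution when the rational number
$\alpha$ is part of the input. Computing the exact $P$-value of an
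observed pair of rankings is \#P-hard under randomized reductions.
\end{corollary}

\begin{proof}
The quantile at $\alpha=(j-\frac12)/n!$ is the $j$th smallest of the
$n!$ values of the statistic. Binary search on $j$ therefore gives any
tail probability in $O(n\log n)$ calls. For the second statement we
use the exact matching algorithm of Mulmuley, Vazirani and Vazirani
\cite{MVV}. For polynomially bounded integer edge weights, it finds in
randomized polynomial time a perfect matching of prescribed total
weight, if there is one. We thus obtain an observed pair of rankings
for each attainable value of $T$, and their $P$-values give the whole
distribution.
\end{proof}

\begin{remark}\label{rem:sharp}
The number $n^\varepsilon$ is unlikely to be improvable. With at most
$s$ tied groups, or at most $s$ weights equal to $2$, all answers for
a given $n$ fit in a table of size $n^{2s+O(1)}$. Hardness with
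$s=n^{o(1)}$ would thus give Boolean circuits of size $2^{L^{o(1)}}$
for the satisfiability of formulas of length $L$.
\end{remark}

\section{Approximation of the Tail Probabilities}
In this section $T(\pi)=\sum_ic(i,\pi(i))$, where the real $n\times n$
matrix $c$ is \emph{supermodular}:
\[
c(i,j)+c(i',j')\ge c(i,j')+c(i',j)\qquad(i\le i',\ j\le j').
\]
After the scores have been sorted, every statistic in Table \ref{tab}
has this form, whatever the ties, because
$\partial^2f/\partial x\partial y\ge0$ on the range of the scores. So
does $\sum_ix_iy_{\pi(i)}$ for arbitrary real data, which is the
permutation statistic for Pearson's correlation.

\subsection{Sharpness of the Chernoff Bound}
Let $\pi$ and $\sigma$ be permutations, and order the cycles of
$\sigma^{-1}\pi$ by their least elements. For
$A\subseteq\{1,\dots,n\}$, let $\pi_A$ be the map equal to $\sigma$ on
$A$ and to $\pi$ elsewhere. Let $\sigma_A$ be the map equal to $\pi$
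on $A$ and to $\sigma$ elsewhere. These maps need not be permutations,
but $T$ is defined for them, and
$T(\pi_A)+T(\sigma_A)=T(\pi)+T(\sigma)$.

We shall pass from $\pi$ to $\sigma$ through sets $A$ for which both
maps can be repaired without decreasing this sum. Passing through the
cycles while keeping a complementary matching is the method of Jerrum
and Sinclair \cite{JS}. Within a cycle we use the classical mountain
climbing argument, which Dyer, Jerrum and M\"uller \cite{DJM} applied
to matchings of monotone graphs.

\begin{lemma}\label{lem:path}
There are sets $\emptyset=A_0,A_1,\dots,A_L=\{1,\dots,n\}$ and
permutations $\pi_s,\sigma_s$, $0\le s\le L$, with $\pi_0=\pi$ and
$\pi_L=\sigma$, such that:
\begin{enumerate}
\item[\rm(i)] $A_s$ and $A_{s+1}$ differ in exactly one element. The
set $A_s$ contains all cycles before the cycle of that element and is
disjoint from all cycles after it.
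\item[\rm(ii)] $\pi_s$ differs from $\pi_{A_s}$, and $\sigma_s$ from
$\sigma_{A_s}$, in at most one place.
\item[\rm(iii)] $T(\pi_s)+T(\sigma_s)\ge T(\pi)+T(\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $A$ is a union of cycles, then $\pi_A$ and $\sigma_A$ are
permutations and need no repair. So let $A'$ be the union of the
cycles before a given cycle $C$. We must pass from $A'$ to
$A'\cup C$. If $|C|=1$, this takes one step. Otherwise write the cycle
as $i_0,i_1,\dots,i_m=i_0$, with
\[
j_u=\pi(i_u)=\sigma(i_{u+1}),\qquad 0\le u<m,
\]
where $i_0$ is its least element. Let $i_h$ be its greatest element,
and let $I_u$ be the closed real interval with endpoints $i_u$ and
$i_{u+1}$. Call $(u,v)$ \emph{good} if $0\le u<h\le v<m$ and
$I_u\cap I_v\ne\emptyset$. To a good pair we attach the set
$A=A'\cup\{i_{u+1},\dots,i_v\}$.

For this set, $\pi_A$ takes the value $j_u$ at both endpoints of $I_u$
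and omits $j_v$. Likewise $\sigma_A$ takes the value $j_v$ at both
endpoints of $I_v$ and omits $j_u$. All other values are taken once.
Choose an endpoint $i$ of $I_u$ and an endpoint $i'$ of $I_v$, and
redefine $\pi_A(i)=j_v$ and $\sigma_A(i')=j_u$. Both maps become
permutations, and the sum of their values of $T$ changes by
\[
\Delta(i)-\Delta(i'),\qquad\text{where }
\Delta(\cdot)=c(\cdot,j_v)-c(\cdot,j_u).
\]
By supermodularity $\Delta$ is monotone. Since the intervals meet, we
can choose the endpoints with $i\ge i'$, and we can also choose them
with $i\le i'$. One of these choices makes the change non-negative.
This gives (ii) and (iii).

It remains to join the good pair $(h-1,h)$, whose set is
$A'\cup\{i_h\}$, to the good pair $(0,m-1)$, whose set is
$A'\cup C\setminus\{i_0\}$, through good pairs, changing one
coordinate by one at each step. For $m=2$ the two pairs coincide, so
let $m>2$.

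For a good pair, the intervals $I_u$ and $I_v$ can share only the
upper endpoint $i_h$ or the lower endpoint $i_0$. Hence $I_u\cap I_v$
has positive length. It has the endpoint $i_h$ only for the pair
$(h-1,h)$, and the endpoint $i_0$ only for $(0,m-1)$. Any other
endpoint of $I_u\cap I_v$ is a point $i_a$ with $a\notin\{0,h,m\}$. It
is an endpoint of one of the two intervals, which is $I_{a-1}$ or
$I_a$, and an interior point of the other. Exchanging $I_{a-1}$ and
$I_a$ gives another good pair, whose intersection again has the
endpoint $i_a$. Join these two pairs by an edge. In the resulting
graph, $(h-1,h)$ and $(0,m-1)$ have degree one and all other good
pairs have degree two. The two pairs are therefore the ends of a path.
\end{proof}

For $\lambda\ge0$ define
\[
Z(\lambda)=\sum_\pi e^{\lambda T(\pi)}
=\operatorname{per}\bigl(e^{\lambda c(i,j)}\bigr),
\qquad P_\lambda(\pi)=\frac{e^{\lambda T(\pi)}}{Z(\lambda)}.
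\]
The symbols $P$ and $E$ without a subscript refer to the uniform
distribution.

\begin{theorem}\label{thm:chernoff}
Let $c$ be supermodular. For every real $t$ and every $\lambda\ge0$,
\begin{equation}\label{tilt}
P(T\ge t)\ \ge\ \frac{P_\lambda(T\ge t)\,P_\lambda(T<t)}{2n^6}\;
Ee^{\lambda(T-t)}.
\end{equation}
Consequently,
\begin{equation}\label{two}
\frac1{8n^6}\inf_{\lambda\ge0}Ee^{\lambda(T-t)}
\ \le\ P(T\ge t)\ \le\ \inf_{\lambda\ge0}Ee^{\lambda(T-t)}.
\end{equation}
\end{theorem}

\begin{proof}
For each pair with $T(\pi)\ge t>T(\sigma)$, fix a sequence as in Lemma
\ref{lem:path}. Let $s$ be the first index with $T(\pi_{s+1})<t$, and
map $(\pi,\sigma)$ to $(\pi_s,\sigma_{s+1})$. By the choice of $s$ and
by (iii),
\begin{equation}\label{image}
T(\pi_s)\ge t,\qquad T(\pi)+T(\sigma)\le t+T(\sigma_{s+1}).
\end{equation}

We claim that each image has at most $2n^6$ preimages. By (ii), there
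are at most $n^2$ possibilities for $\pi_{A_s}$ and at most $n^2$ for
$\sigma_{A_{s+1}}$. There are at most $n^2$ possibilities for the
element $i^*$ in which $A_s$ and $A_{s+1}$ differ, together with the
value $\sigma_{A_s}(i^*)$. These data determine $\pi_{A_s}$ and
$\sigma_{A_s}$, and hence the set $\{\pi(i),\sigma(i)\}$ for every
$i$. Consider the bipartite graph joining each $i$ to the members of
this set. Its components give the cycles of $\sigma^{-1}\pi$ as sets.
By (i) we now know $\pi$ and $\sigma$ on every cycle except that of
$i^*$. The component of $i^*$ is a single edge or an even cycle, so it
leaves at most two possibilities. This proves the claim.

Summing over the pairs and using \eqref{image}, we obtain
\begin{align*}
Z(\lambda)^2P_\lambda(T\ge t)P_\lambda(T<t)
&=\sum_{T(\pi)\ge t>T(\sigma)}e^{\lambda(T(\pi)+T(\sigma))}\\
&\le2n^6\cdot n!\,P(T\ge t)\cdot e^{\lambda t}Z(\lambda).
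\end{align*}
This is \eqref{tilt}.

The upper bound in \eqref{two} is Markov's inequality. The lower bound
is clear if $P(T\ge t)\ge\frac12$, since the infimum is at most $1$.
It is also clear if $t>\max T$, since the infimum is then $0$. In the
remaining case, $P_\lambda(T\ge t)$ is continuous in $\lambda$, is
less than $\frac12$ at $\lambda=0$, and tends to $1$. Apply
\eqref{tilt} at a point where it equals $\frac12$.
\end{proof}

\begin{example}
Without supermodularity the gap can be exponential. Let $n=3k$,
$k\ge2$. Take the directed graph on the vertices $v_i,a_i,b_i$,
$i\in\Z_k$, with a loop at every vertex and the arcs
$v_i\to a_i\to v_{i+1}$ and $v_i\to b_i\to v_{i+1}$. Let $c$ be $1$ on
the loop at $v_1$, $0$ on the other loops and arcs, and $-1$
elsewhere. The identity has $T=1$, every other permutation has
$T\le0$, and the $2^k$ long cycles have $T=0$. So
$P(T\ge\frac12)=1/n!$, whereas for every $\lambda$
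\[
Ee^{\lambda(T-1/2)}\ge\frac{e^{\lambda/2}+2^ke^{-\lambda/2}}{n!}
\ge\frac{2^{1+k/2}}{n!}.
\]
\end{example}

\subsection{An Approximation Scheme}
We use the theorem of Jerrum, Sinclair and Vigoda \cite{JSV}. The
permanent of a non-negative rational matrix can be approximated within
relative error $\delta$, with failure probability at most $\gamma$, in
time polynomial in the input length, $1/\delta$ and $\log(1/\gamma)$.
By the standard reduction from sampling to counting \cite{JVV}, one
can also draw a permutation with probability proportional to its term
in a non-zero permanent, up to total variation error $\delta$, in time
polynomial in the input length and $1/\delta$.

\begin{theorem}\label{thm:fpras}
There is a randomized algorithm that, given a supermodular rational
matrix $c$, a rational $t$ and $0<\delta<1$, returns a number
$\widehat P$ such that, with probability at least $3/4$,
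\[
(1-\delta)P(T\ge t)\le\widehat P\le(1+\delta)P(T\ge t).
\]
Its running time is polynomial in $1/\delta$ and in the binary length
of $c$ and $t$. In particular, it applies to every measure in Table
\ref{tab}, with arbitrary rational weights and arbitrary ties.
\end{theorem}

\begin{proof}
After scaling, $c$ and $t$ are integral. Solve the assignment problem
for $c$ and subtract an integral optimal dual solution from the rows
and columns, adjusting $t$ accordingly. This preserves
supermodularity, and gives $c\le0$ and $\max T=0$. If $t>0$, return
$0$. Assume that $t\le0$.

The entries $e^{\lambda c(i,j)}$ lie in $[0,1]$, and $Z(\lambda)\ge1$.
Rounding the entries to $B$ binary places changes the $n!$ terms of
the permanent by at most $n\cdot n!\,2^{-B}$ in total. Polynomially
many places therefore suffice. By the results quoted above, we can
estimate $Z(\lambda)$ and sample from $P_\lambda$ to any inverse
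polynomial accuracy. We shall draw only polynomially many samples, so
we may treat them as exact at a cost of $1/20$ in the failure
probability.

Put $F(\lambda)=P_\lambda(T\ge t)$ and $K=1+n\max|c(i,j)|$. The
derivative of $F$ is the covariance under $P_\lambda$ of $T$ and the
indicator $I(T\ge t)$, so $|F'|\le K$. Since $T<t$ implies $T\le-1$,
we have $F(\Lambda)\ge1-n!\,e^{-\Lambda}\ge3/4$ for $\Lambda=n^2+2$.
By sampling, we obtain estimates $\widehat F$ that are within $1/16$
of $F$ at all the points examined below, except with probability
$1/20$.

If $\widehat F(0)\ge\frac12$, then $P(T\ge t)\ge7/16$, and
$O(\delta^{-2})$ uniform permutations give the answer. Otherwise
bisect $[0,\Lambda]$, keeping endpoints with
$\widehat F(\lambda_-)<\frac12\le\widehat F(\lambda_+)$, until
$\lambda_+-\lambda_-\le1/(16K)$. This takes $O(\log(K\Lambda))$ steps.
For $\lambda=\lambda_+$ we then have $7/16\le F(\lambda)\le10/16$, and
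so $F(\lambda)(1-F(\lambda))>1/5$.

The variable $W=e^{-\lambda(T-t)}I(T\ge t)$ lies in $[0,1]$, and
\[
P(T\ge t)=\frac{Z(\lambda)e^{-\lambda t}}{n!}\,E_\lambda W .
\]
By \eqref{tilt}, $E_\lambda W\ge1/(10n^6)$. Since the variance of $W$
is at most its mean, Chebyshev's inequality shows that
$O(n^6\delta^{-2})$ samples estimate $E_\lambda W$ within relative
error $\delta/4$, except with probability $1/20$. Estimate
$Z(\lambda)$ with the same accuracy and confidence, and substitute
both estimates in the last display. That display also shows that
$1\le e^{-\lambda t}\le10n^6n!$, so the arithmetic needs only
polynomially many digits.
\end{proof}

\section{Discussion}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial algorithm produces the
exact null distributions of the general class of WRC measures, or that
of Spearman's rho with tied pairs in one ranking. This separates
Spearman's rho from Kendall's tau, which remains easy under the same
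ties. On the other hand, every tail probability can be estimated to
any prescribed relative accuracy in polynomial time. The degree of the
polynomial is high, and we have not tried to optimize it or the factor
$n^6$ in Theorem \ref{thm:chernoff}.

Three questions about exact computation remain open. Our reduction
uses the whole distribution, so it does not decide the complexity of a
single quantile at a fixed level such as $95\%$. We do not know
whether the larger tied group in Theorem \ref{thm:hard}(b) can be
dispensed with. Finally, for fixed $p$ and no ties there is only one
distribution for each $n$. By Remark \ref{rem:sharp} one should not
expect \#P-hardness in that case, but we know of no polynomial
algorithm for it, even for Spearman's rho.

\end{document}
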